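\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Block structured matrix-sequences with Toeplitz blocks:\\
an elementary proof of the distribution theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Furci, Adriani, and Serra-Capizzano determined the singular value distribution, and in the
Hermitian case the eigenvalue distribution, of matrix-sequences made of a fixed number of
rectangular block unilevel Toeplitz blocks, when the generating functions are integrable and the
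relative block sizes tend to positive rational limits. We give a short self-contained proof of
their theorem. Computing the Fourier coefficients by the rectangle rule on a shifted grid produces
a matrix which, on average over the shift, has exactly the claimed distribution. One trace norm
estimate then ends the proof. No distribution theorem for Toeplitz, Hankel, or generalized locally
Toeplitz sequences is used. The argument also covers positive irrational limits and, for the
singular values, different numbers of block rows and block columns.
\end{abstract}

\noindent\textbf{Key words.} Block Toeplitz matrix, matrix-sequence, singular value and eigenvalue
distribution, $\omega$-circulant matrix, trace norm.

\smallskip
\noindent\textbf{AMS subject classifications.} 15A18, 15B05, 47B35.

\section{Introduction}

Matrices assembled from Toeplitz blocks of unequal sizes occur in the discretization of coupled
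differential equations and in signal restoration with missing data, and their asymptotic spectral
behavior guides the choice of preconditioners; see \cite{BDFLSS,DDDS,FAS} and the references
therein. The basic result is due to Furci, Adriani, and Serra-Capizzano \cite[Theorem 3.10]{FAS}.
For integrable generating functions and relative block sizes with positive rational limits, it
gives an explicit symbol for the singular values, and for the eigenvalues when the matrices are
Hermitian. Its proof passes through two auxiliary matrix-sequences. It relies on Tilli's theorem for
block Toeplitz sequences \cite{Tilli}, on the Fasino--Tilli theorem for Hankel sequences \cite{FT},
on invariance under zero-distributed perturbations, and on four ``extradimensional'' theorems about
compressions.

Later work has widened the setting. Irrational limits are treated in \cite{ASS} by generalized
approximating classes of sequences, and both the rational and the irrational case are the subject
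of \cite{AFGS}. Garoni and Serra-Capizzano \cite{GS} study block truncations within the theory of
generalized locally Toeplitz (GLT) sequences \cite{BGMS,BGS}. Their technique leads quickly to the
theorem once that theory, which contains Tilli's theorem, is granted; see Remark \ref{rem:compare}.

Here we prove the theorem of \cite{FAS}, at full strength, from two textbook facts: Weyl's
monotonicity principle and Fej\'er's theorem. We compare the given matrix with one built from
samples of the generating functions on a uniform grid, and we average over the position of the
grid. The averaged comparison matrix has the required distribution \emph{exactly}, at every size.
What remains is an estimate for a difference which is \emph{linear} in the generating functions, so
that it suffices to check it on a single exponential.

The ingredients are classical. Toeplitz matrices have long been compared with circulants
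\cite{Gray,GC}, and integrable symbols are usually reached by trace norm bounds and density
\cite{ST,Tilli,TZ}. Sampling on shifted grids is used for preconditioning in \cite{PS}, and averaging
over the shift is a finite form of the Floquet--Bloch decomposition \cite[Section XIII.16]{RS}.
Cutting the blocks into pieces of equal size comes from \cite{FAS}, and padding with zeros is used
in \cite{BGMS}. Our contribution is the proof obtained by combining them. We claim no priority for
the distribution formulas, in particular with respect to \cite{AFGS,ASS}, whose texts we have not
been able to consult.

Section \ref{sec:tools} fixes the setting and proves the only perturbation bound that we need.
Section \ref{sec:main} contains the proof of the theorem, followed by its extension. An example is
worked out in Section \ref{sec:example}, and Section \ref{sec:end} collects final comments.

\section{Problem setting and general tools}\label{sec:tools}

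Fix positive integers $s,t,\nu$ and put $r=\min\{s,t\}$. We denote by $L^1$ the space of
$2\pi$-periodic functions with values in $\mathbb C^{s\times t}$ that are integrable over a period,
by $\|X\|_1$ the trace norm of a matrix $X$ (the sum of its singular values), and by $I_{a,b}$ the
$a\times b$ matrix with ones on the main diagonal and zeros elsewhere. Angle brackets denote the
mean with respect to $\theta$:
\[
\av{h(\theta)}=\frac1{2\pi}\int_{-\pi}^{\pi}h(\theta)\dd\theta .
\]
For $g\in L^1$, and with $\iota^2=-1$, we set
\[
\hat g_k=\av{\E^{-\iota k\theta}g(\theta)},\qquad
T_{a,b}(g)=\big[\hat g_{p-q}\big]_{1\le p\le a,\ 1\le q\le b}\in\mathbb C^{sa\times tb}.
\]
Given $f_{i,j}\in L^1$, the matrices under study are
\begin{equation}\label{eq:A}
A_n=\big[T_{n_i,n_j}(f_{i,j})\big]_{i,j=1}^{\nu}\in\mathbb C^{sn\times tn},\qquad
n_1+\dots+n_\nu=n,\qquad \lim_{n\to\infty}\frac{n_i}{n}=c_i>0 .
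\end{equation}

\begin{definition}
Let $F:[-\pi,\pi]\to\mathbb C^{sm\times tm}$ be measurable. We write $\{A_n\}_n\sim_\sigma F$ if
\begin{equation}\label{eq:def}
\lim_{n\to\infty}\frac1{rn}\sum_{j=1}^{rn}\varphi(\sigma_j(A_n))
=\Big\langle\frac1{rm}\sum_{j=1}^{rm}\varphi\big(\sigma_j(F(\theta))\big)\Big\rangle
\end{equation}
for every continuous $\varphi$ with compact support. When $s=t$, we write
$\{A_n\}_n\sim_\lambda F$ if the same holds with the eigenvalues $\lambda_j$ in place of the
singular values $\sigma_j$.
\end{definition}

We shall only meet eigenvalues of Hermitian matrices, so only the values of $\varphi$ on
$\mathbb R$ matter. Both sides of \eqref{eq:def} are averages of $\varphi$. Hence the relation is
preserved by uniform limits of test functions and by adding a constant, and it is enough to prove it
when
\begin{equation}\label{eq:phi}
\varphi(0)=0,\qquad |\varphi(x)-\varphi(y)|\le L|x-y|\quad (x,y\in\mathbb R)
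\end{equation}
for some $L$. We fix such a $\varphi$ and treat the two distributions together by setting
\[
\Phi(X)=\sum_j\varphi(\sigma_j(X))
\qquad\text{or, in the Hermitian case,}\qquad
\Phi(X)=\sum_j\varphi(\lambda_j(X)).
\]
The function $\Phi$ is additive over direct sums. It does not change when $X$ is multiplied by
unitary matrices or when zero rows and columns are inserted. In the Hermitian case these operations
must be a unitary similarity and an insertion of rows and columns at the same places.

The two facts that we take for granted are the following.
\begin{itemize}
\item \emph{Weyl's monotonicity principle} \cite[Section III.2]{Bhatia}. If $X,Z$ are Hermitian and
$Z-X$ is positive semidefinite, then $\lambda_j(Z)\ge\lambda_j(X)$ for all $j$, the eigenvalues
being in decreasing order.
\item \emph{Fej\'er's theorem} \cite[Chapter I]{Katz}. The Ces\`aro means of the Fourier series of
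$g\in L^1$ converge to $g$ in $L^1$. Thus trigonometric polynomials are dense in $L^1$, and $g$ is
determined almost everywhere by its Fourier coefficients.
\end{itemize}
The next bound is a form of Mirsky's inequality \cite{Mirsky}; we include the standard proof.

\begin{lemma}\label{lem:lip}
If $X,Y$ have the same size (and are Hermitian in the Hermitian case), then
$|\Phi(X)-\Phi(Y)|\le L\|X-Y\|_1$.
\end{lemma}

\begin{proof}
In the Hermitian case, split $X-Y=P-Q$ into its positive and negative parts, so that
$\|X-Y\|_1=\tr P+\tr Q$, and let $Z=X+Q=Y+P$. By monotonicity,
\[
|\Phi(Z)-\Phi(X)|\le L\sum_j\big(\lambda_j(Z)-\lambda_j(X)\big)=L\tr Q,
\]
and likewise $|\Phi(Z)-\Phi(Y)|\le L\tr P$. For the singular values, apply this case to the test
function $\varphi(|\cdot|)$ and to the matrices
$\left[\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right]$ and
$\left[\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right]$, whose eigenvalues are, apart from
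zeros, $\pm\sigma_j(X)$ and $\pm\sigma_j(Y)$. This gives the claim with both sides doubled.
\end{proof}

In particular $\Phi$ is continuous and $|\Phi(X)|\le L\|X\|_1$, so that all the means below exist.

\section{Structured matrices with rectangular Toeplitz blocks}\label{sec:main}

Let $w_a(\theta)$ be the column vector $(\E^{-\iota p\theta})_{p=1}^a$, whose Euclidean norm is
$\sqrt a$. The definition of $T_{a,b}(g)$ reads
\begin{equation}\label{eq:T}
T_{a,b}(g)=\av{w_a(\theta)w_b(\theta)^*\otimes g(\theta)},
\qquad\text{whence}\qquad
\|T_{a,b}(g)\|_1\le\sqrt{ab}\,\av{\|g(\theta)\|_1}.
\end{equation}
For $a=b=N$ we replace the integral by the rectangle rule with nodes $\theta_l=\theta+2\pi l/N$,
$l=1,\dots,N$, and we obtain
\begin{equation}\label{eq:C}
\begin{split}
C_N(g,\theta)&=\frac1N\sum_{l=1}^N w_N(\theta_l)w_N(\theta_l)^*\otimes g(\theta_l)\\
&=(U\otimes I_s)\,\diag\big(g(\theta_1),\dots,g(\theta_N)\big)\,(U\otimes I_t)^*.
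\end{split}
\end{equation}
Here $U=N^{-1/2}[\,w_N(\theta_1)\,|\cdots|\,w_N(\theta_N)\,]$ is the Fourier matrix with its rows
multiplied by numbers of modulus one. It is unitary and does not depend on $g$. The reason for
letting the grid move is that, for every periodic integrable function $h$,
\begin{equation}\label{eq:shift}
\av{h(\theta_1)+\dots+h(\theta_N)}=N\av{h(\theta)}.
\end{equation}

To \emph{pad} a matrix means to bring it to size $sn\times tn$ by appending zero rows at the bottom
and zero columns on the right.

\begin{lemma}\label{lem:key}
Let $a,b,\mu,N$ be positive integers, depending on $n$, such that $a,b,\mu N\le n$, $N\to\infty$,
and $\min\{a,b\}-\mu N=o(n)$. Then, for every $g\in L^1$ and with both matrices padded,
\[
\Delta_n(g):=\frac1n\av{\|T_{a,b}(g)-I_\mu\otimes C_N(g,\theta)\|_1}\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Both matrices are linear in $g$, so $\Delta_n$ is a seminorm, and
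\eqref{eq:T}--\eqref{eq:shift} give
\[
\Delta_n(g)\le\frac{\sqrt{ab}+\mu N}{n}\av{\|g(\theta)\|_1}\le2\av{\|g(\theta)\|_1}.
\]
By the density of trigonometric polynomials, we may therefore assume that
$g(\theta)=\E^{\iota k\theta}X$ with fixed $k\in\mathbb Z$ and $X\in\mathbb C^{s\times t}$.

The block $(p,q)$ of $T_{a,b}(g)$ is then $X$ if $p=q+k$, and zero otherwise. By \eqref{eq:C}, that
of $C_N(g,\theta)$ is $\E^{\iota(q+k-p)\theta}X$ if $p\equiv q+k\pmod N$, and zero otherwise. Thus
each block column of the difference has trace norm at most $2\|X\|_1$, and it remains to show that
only $o(n)$ of these columns can be nonzero.

Let $J$ be the closed interval with endpoints $\min\{a,b\}$ and $\mu N$. Suppose that
$q\in\{1,\dots,n\}$ is at distance greater than $|k|$ from $J$ and from $0,N,\dots,(\mu-1)N$. If $q$
is to the left of $J$, the $q$th block column of either matrix consists of the single block $X$ in
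position $q+k$. If $q$ is to the right of $J$, both columns vanish. The number of the remaining
indices $q$ is at most
\[
\big|\min\{a,b\}-\mu N\big|+(\mu+1)(2|k|+1),
\]
which is $o(n)$ because $\mu\le n/N$.
\end{proof}

We can now prove the main theorem. The blocks $I_{m_i,m_j}\otimes f_{i,j}$ in its statement are
those called $E_{i,j}$ in \cite{FAS}, where $m$ is the least common denominator of
$c_1,\dots,c_\nu$.

\begin{theorem}[{\cite[Theorem 3.10]{FAS}}]\label{th:main}
Let $A_n$ be as in \eqref{eq:A}, with $f_{i,j}\in L^1$, and assume that $c_i=m_i/m$ for positive
integers $m_1,\dots,m_\nu,m$. Set
\[
F=\big[I_{m_i,m_j}\otimes f_{i,j}\big]_{i,j=1}^{\nu}.
\]
Then $\{A_n\}_n\sim_\sigma F$. If every $A_n$ is Hermitian, then also $\{A_n\}_n\sim_\lambda F$.
\end{theorem}

\begin{proof}
Note that $m=m_1+\dots+m_\nu$. For $n\ge m$ let $N=\lfloor n/m\rfloor$, so that
\begin{equation}\label{eq:N}
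N\to\infty,\qquad m_iN\le n,\qquad n_i-m_iN=o(n),
\end{equation}
and define
\[
B_n(\theta)=\big[I_{m_i,m_j}\otimes C_N(f_{i,j},\theta)\big]_{i,j=1}^{\nu}.
\]
In other words, $F$ is an $m\times m$ array of $s\times t$ functions $g$, each equal to some
$f_{i,j}$ or to zero, and $B_n(\theta)$ is the corresponding array of the matrices $C_N(g,\theta)$.
By \eqref{eq:C}, the matrix $(I_m\otimes U\otimes I_s)^*B_n(\theta)(I_m\otimes U\otimes I_t)$ is the
array of the matrices $\diag(g(\theta_1),\dots,g(\theta_N))$. Sorting its rows and columns by the
index $l$ of the node turns it into $F(\theta_1)\oplus\dots\oplus F(\theta_N)$. Hence, by
\eqref{eq:shift},
\begin{equation}\label{eq:exact}
\av{\Phi(B_n(\theta))}=N\av{\Phi(F(\theta))}.
\end{equation}

Now pad each of the $\nu^2$ blocks of $A_n$ and of $B_n(\theta)$. The two matrices acquire the same
size, and $\Phi$ is unchanged. By \eqref{eq:exact}, Lemma \ref{lem:lip}, and the triangle
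inequality,
\begin{equation}\label{eq:final}
\Big|\Phi(A_n)-N\av{\Phi(F(\theta))}\Big|
\le L\sum_{i,j}\av{\|T_{n_i,n_j}(f_{i,j})-I_{\min\{m_i,m_j\}}\otimes C_N(f_{i,j},\theta)\|_1}.
\end{equation}
The right-hand side is $o(n)$ by \eqref{eq:N} and Lemma \ref{lem:key}. Dividing by $rn$ and using
$N/n\to1/m$, we obtain \eqref{eq:def}.

If every $A_n$ is Hermitian, then $s=t$, and $f_{j,i}$ and $f_{i,j}^*$ have the same Fourier
coefficients for $|k|<\min\{n_i,n_j\}$, hence for all $k$. After a change on a null set,
$f_{j,i}=f_{i,j}^*$ everywhere, so that $F(\theta)$ and $B_n(\theta)$ are Hermitian. All the
operations above act in the same way on rows and columns. The same proof therefore applies to the
eigenvalue version of $\Phi$.
\end{proof}

\begin{remark}\label{rem:compare}
In the proof of \cite{FAS}, separate arguments remove the overhanging parts of the rectangular
blocks, cut the square parts into equal pieces, absorb the $o(n)$ errors in the sizes, and identify
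the distribution of the resulting Toeplitz matrix. Here the first three tasks are done by one count
of columns, and the fourth by the same count together with the identity \eqref{eq:exact}.

Within GLT theory one could instead argue as in the proof of \cite[Theorem 4.1]{GS}. Up to a term of
rank $o(n)$, each padded block is $T_{n,n}(f_{i,j})$ multiplied on both sides by diagonal samplings
of characteristic functions. To conclude, one needs the algebraic rules and the distribution theorem
for block GLT sequences, and with them the theory of approximating classes of sequences. None of
this enters the proof above. Even the unilevel theorem of Tilli is a consequence of it, namely the
case $\nu=1$.
\end{remark}

\begin{remark}
For merely integrable functions the mean over $\theta$ cannot be replaced by a prescribed grid. If
$g$ is the characteristic function of $2\pi\mathbb Q$, then $T_{N,N}(g)=0$ while $C_N(g,0)=I_N$.
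\end{remark}

Rationality served only to keep the integers $m_i$ independent of $n$. Letting them grow gives the
following extension, which also allows different row and column partitions, a case proposed in
\cite[Section 5]{FAS}. We write $\chi_E$ for the characteristic function of a set $E$.

\begin{theorem}\label{th:ext}
Let $A_n=[T_{n_i,n'_j}(f_{i,j})]_{1\le i\le\nu,\,1\le j\le\nu'}$, where $\nu,\nu'$ are fixed,
$f_{i,j}\in L^1$, $n_i,n_j'\le n$, $n_i/n\to c_i>0$, and $n'_j/n\to c'_j>0$. Set
\[
\kappa(x,\theta)=\big[\chi_{[0,\gamma_{i,j}]}(x)f_{i,j}(\theta)\big]_{i,j},\qquad
\gamma_{i,j}=\min\{c_i,c'_j\}.
\]
Then, for every $\varphi$ as in \eqref{eq:phi}, the singular value version of $\Phi$ satisfies
\[
\lim_{n\to\infty}\frac1n\Phi(A_n)=\int_0^1\av{\Phi(\kappa(x,\theta))}\dd x .
\]
The same holds for the eigenvalue version if $\nu'=\nu$, $n_i'=n_i$ for all $i$, and every $A_n$ is
Hermitian.
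\end{theorem}

\begin{proof}
For large $n$ take $N=\lfloor\sqrt n\rfloor$, $m_i=\lfloor n_i/N\rfloor$,
$m'_j=\lfloor n'_j/N\rfloor$, and $F_n=[I_{m_i,m'_j}\otimes f_{i,j}]_{i,j}$. Then \eqref{eq:N} holds
for both partitions. The derivation of \eqref{eq:exact} and \eqref{eq:final}, with $n'_j$, $m_j'$,
and $\sum_jm_j'$ on the column side, together with Lemma \ref{lem:key}, gives
$\Phi(A_n)=N\av{\Phi(F_n(\theta))}+o(n)$.

Define $\kappa_n$ like $\kappa$, with $\gamma^{(n)}_{i,j}=\min\{m_i,m'_j\}N/n\le1$ in place of
$\gamma_{i,j}$. After padding, the block $(i,j)$ of $F_n$ is block diagonal, and its $p$th diagonal
entry is the block $(i,j)$ of $\kappa_n(pN/n,\cdot)$. Sorting by $p$ turns the padded $F_n(\theta)$
into $\bigoplus_{p=1}^n\kappa_n(pN/n,\theta)$. As a function of $x$, $\kappa_n$ is constant on each
interval $((p-1)N/n,\,pN/n]$ and vanishes for $x>1$. Therefore
\[
\frac Nn\av{\Phi(F_n(\theta))}=\int_0^1\av{\Phi(\kappa_n(x,\theta))}\dd x .
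\]
By Lemma \ref{lem:lip}, this differs from the claimed limit by at most
$L\sum_{i,j}|\gamma^{(n)}_{i,j}-\gamma_{i,j}|\,\av{\|f_{i,j}(\theta)\|_1}$, which tends to zero.
\end{proof}

\section{A worked example}\label{sec:example}

Inequality \eqref{eq:final} holds at each fixed size, so it also yields error bounds. We illustrate
this on the first test problem of \cite[Section 4]{FAS}, in which $\nu=2$, $s=t=1$, $n_1=\eta$,
$n_2=2\eta$, and
\[
f_{1,1}=2-2\cos\theta,\qquad f_{1,2}=\overline{f_{2,1}}=1-\E^{-\iota\theta},\qquad
f_{2,2}=2-2\cos\theta-6\cos2\theta .
\]
Let $\eta\ge2$. Here $m_1=1$, $m_2=2$, and $N=\eta$. Writing $C_{i,j}=C_\eta(f_{i,j},\theta)$, we
have
\[
F=\begin{bmatrix}f_{1,1}&f_{1,2}&0\\ f_{2,1}&f_{2,2}&0\\ 0&0&f_{2,2}\end{bmatrix},\qquad
B_n(\theta)=\begin{bmatrix}C_{1,1}&C_{1,2}&0\\ C_{2,1}&C_{2,2}&0\\ 0&0&C_{2,2}\end{bmatrix}.
\]
An exponential $\E^{\iota k\theta}$ with $|k|\le 2$ contributes to $A_n-B_n(\theta)$ only entries of
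modulus one. There are $|k|$ of them in a corner of each copy of $C_{i,j}$, and at most $|k|$ more
where a Toeplitz block crosses the cut at index $\eta$. The sum $\sum_k|k|\,|\hat g_k|$ equals
$2,1,1,14$ for $g=f_{1,1},f_{1,2},f_{2,1},f_{2,2}$, respectively. Hence the sum in \eqref{eq:final}
is at most $1\cdot2+2\cdot1+2\cdot1+3\cdot14=48$, and
\[
\bigg|\frac1{3\eta}\sum_{j=1}^{3\eta}\varphi(\lambda_j(A_n))
-\Big\langle\frac13\sum_{j=1}^3\varphi\big(\lambda_j(F(\theta))\big)\Big\rangle\bigg|
\le\frac{16L}{\eta}
\]
for every $\varphi$ with Lipschitz constant $L$. The same bound holds for the singular values.

\section{Conclusions}\label{sec:end}

For a fixed number of block unilevel Toeplitz blocks with integrable generating functions, the
distribution theorem of \cite{FAS} follows from the exact identity \eqref{eq:exact} and the estimate
of Lemma \ref{lem:key}. Rectangular symbols and $o(n)$ fluctuations of the sizes need no separate
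treatment, and positive irrational limits need only a different choice of $N$ and a passage to the
limit in the symbol.

Two questions are not addressed here.
\begin{itemize}
\item The eigenvalues of non-Hermitian structures are beyond this method, since
Lemma \ref{lem:lip} fails for them. Results for a class of block tridiagonal structures are given in
\cite{AT}.
\item Formulas \eqref{eq:T}--\eqref{eq:shift} have tensor product analogues, which suggests trying
the same comparison for multilevel Toeplitz blocks.
\end{itemize}

\end{document}
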